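# THE NUMBER OF SCENARIOS IN CONVEX STOCHASTIC PROGRAMMING WITH EXPECTATION CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A stochastic program is usually solved by replacing its distribution with finitely many scenarios, but the number required when there are expectation constraints does not appear to be known. Hanson [1] studied programs in which some constraints hold in the mean and others for every value of the data, and stressed that their optimality conditions are deterministic in form. Those conditions still contain one system of equations for each value of the data. This paper determines, up to a subpolynomial factor, how many values must be kept.

We consider convex problems with $n$ bounded activities chosen in advance, and $r$ expectation constraints whose shortfalls may be bought at a fixed price. The Lagrangian is assumed to be Lipschitz, uniformly in the data. Put

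$$\kappa=n+r+\max(n,r),\qquad \beta=\frac12+\frac3\kappa .$$

It is shown that $N$ weighted scenarios can reproduce the optimal value, for all first-stage cost vectors and all right-hand sides at once, with error at most $N^{-\beta}\exp(C\sqrt{\log N})$. For each $N$ there is also a problem for which the error cannot be less than $N^{-\beta}/C$. The constant $C$ depends only on $n$ and $r$. The dimension of the data, the number of recourse activities and the number of pointwise constraints play no part.

Random sampling gives the exponent $1/2$ [2]. Reduction by transportation distances [3] gives bounds which deteriorate with the dimension of the data. Henrion and Römisch [4] formulated the choice of scenarios as best uniform approximation of the expected recourse function, and we adopt that point of view. The closest sharp result concerns averages of the special convex functions $|x\cdot y|$ on a sphere of dimension $d$. There the exponent is $1/2+3/(2d)$, by work of Bourgain, Lindenstrauss and Milman [5], Matoušek [6] and Siegel [7]. Reis and Rothvoss [8] treat the same functions in high dimension.

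Our last step, the repeated removal of light scenarios by partial colouring, follows [6] and [7]. Their geometric arguments use hyperplanes and do not apply to a Lagrangian, which is a general convex-concave function. We use instead an elimination on sparse grids, in the spirit of Smolyak [9], with directions chosen at each point by the geometry of numbers.

A multiplier and an activity turn out not to count as two variables of the same kind. If $n,r\geq1$, then $\beta$ exceeds the best exponent for convex functions of $n+r$ variables. If $n=r$, it equals $1/2+2/(n+r)$, which is what partial colouring gives for functions with bounded second derivatives, although no differentiability is assumed. For $n=r=1$, accuracy $\varepsilon$ takes $\varepsilon^{-2/3+o(1)}$ scenarios, against $\varepsilon^{-2}$ for sampling.

By a *scenario* we mean a possible value of the data, to which any probability may be assigned. The choice may depend on the problem, and the cost of finding it is not considered.

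## 2. Statement of the problem

Let the data $y$ have an arbitrary probability distribution $\psi$ on a measurable space $Y$. The activity $x\in[0,1]^n$ is chosen before $y$ is observed. The activity $u(y)$ is chosen afterwards, measurably, in a compact convex set $U$ of any finite dimension. For $c\in\mathbb R^n$ and $b\in\mathbb R^r$ the problem is:

(1) minimise $\quad c\cdot x+\int\phi(x,u(y),y)\,d\psi+\sum_j\sigma^j$

(2) subject to $\quad\int g(x,u(y),y)\,d\psi+\sigma\geq b,\quad\sigma\geq0,$

(3) and $\quad h(x,u(y),y)\geq0.$

Denote the infimum by $v(c,b)$. The vector $\sigma$ is the shortfall in the long term requirements. It does not alter the value if the problem with $\sigma=0$ has a Lagrange multiplier for (2) in $[0,1]^r$. When $n=0$ the whole activity depends on $y$, as in the optimality conditions of [1].

We suppose that $\phi,g,h$ are bounded, measurable in $y$ and continuous in $(x,u)$, that $\phi$ is convex and $g,h$ are concave in $(x,u)$, and that (3) can be satisfied for every $x$ and $y$. Let $d=n+r\geq1$. For $z=(x,\lambda)\in Z=[0,1]^n\times[0,1]^r$ put

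$$L(x,\lambda,y)=\min\{\phi(x,u,y)-\lambda\cdot g(x,u,y):\ u\in U,\ h(x,u,y)\geq0\}.\tag{4}$$

This is convex in $x$ and concave in $\lambda$. We require further that

$$|L(x,\lambda,y)-L(x',\lambda',y)|\leq|x-x'|+|\lambda-\lambda'|.\tag{5}$$

Other Lipschitz constants, prices and ranges are covered by a change of units.

Call a convex-concave function satisfying (5) *admissible*. An admissible function on $Z$ has the admissible extension

$$\min_{x'\in[0,1]^n}\ \max_{\lambda'\in[0,1]^r}\ \big[L(x',\lambda')+|x-x'|-|\lambda-\lambda'|\big]$$

to $\mathbb R^d$, which will be used without comment.

Every finite family of admissible functions arises from a problem of the above kind. Indeed, take $U=[-1,1]^r$, $g=u$, $h=0$ and $\phi=\max_{\lambda\in[0,1]^r}(L+\lambda\cdot u)$. Then $\phi-\lambda\cdot u\geq L$, with equality when $-u$ is a supergradient of $L$ in $\lambda$.

Replacing $\psi$ by a distribution $\psi'$ on finitely many points of $Y$ makes (1), (2), (3) a finite deterministic convex program. We define

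$$F=\int L\,d\psi,\qquad F'=\int L\,d\psi',\qquad\varepsilon(\psi')=\max_Z|F-F'|.$$

Theorem 3 will show that $\varepsilon(\psi')$ is exactly the worst error in $v(c,b)$.

Superscripts denote components, $H_{xx}$ denotes a matrix of second derivatives, and $A[e]$ stands for $e^TAe$. Inequalities between symmetric matrices refer to their quadratic forms. The letter $C$ denotes positive constants depending only on $n$ and $r$.

## 3. Necessary and sufficient numbers of scenarios

This section uses only the admissibility of $L$. That property is preserved by exchanging $x$ with $\lambda$ and changing the sign. In the proofs we therefore assume $n\geq r$, so that $\kappa=2n+r$.

**THEOREM 1.** For every $N\geq1$ there is a problem satisfying the assumptions of Section 2, with $Y$ finite, such that every distribution $\psi'$ on at most $N$ points of $Y$ has

$$\varepsilon(\psi')\geq N^{-\beta}/C .$$

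PROOF. Let $\Psi_0$ be a smooth convex function on $\mathbb R$ whose second derivative is supported in $(0,1/(n+3))$ and is not identically zero. Let $\rho$ be its backward difference of order $n+2$ with step $1/(n+3)$. Then $\rho=\rho_0^{(n)}$, where $\rho_0$ is the convolution of $\Psi_0''$ with $n+2$ copies of the indicator of $[0,1/(n+3)]$. Thus $\rho_0$ is smooth, non-zero and supported in $(0,1)$.

Let $\tau\leq1/8$ be small and $T$ large. For

$$a=(a^2,\dots,a^n)\in(T\tau\mathbb Z\cap[0,1/(8n)])^{n-1},\qquad t\in\tau\mathbb Z\cap[3/8,1/2],$$

put $s_{at}(x)=(x^1+\sum_{j\geq2}a^jx^j-t)/\tau$ and $\rho_{at}=\rho(s_{at})$. Fix a smooth function $\omega$ with values in $[0,1]$, supported in $[1/8,7/8]^n$ and equal to 1 on $[1/4,3/4]^n$. We claim that, for a suitable $T$ depending only on $n$ and all real coefficients $\chi_{at}$,

$$\int\omega\Big(\sum\chi_{at}\rho_{at}\Big)^2dx\geq\frac\tau C\sum\chi_{at}^2.\tag{6}$$

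The diagonal entries of this quadratic form are at least $2^{1-n}\tau\int\rho^2$. Entries with the same $a$ and different $t$ vanish.

Suppose that $a'\neq a$, and that $\max_j|a'^j-a^j|=qT\tau$ is attained at $j$. The derivative $\partial/\partial x^j-a^j\partial/\partial x^1$ annihilates $s_{at}$ and takes $s_{a't'}$ to $\pm qT$. Integrate by parts $n$ times in this direction. Since the functions $\rho_0(s_{a't'})$ have disjoint supports for different $t'$, we obtain

$$\sum_{t'}\Big|\int\omega\rho_{at}\rho_{a't'}\,dx\Big|\leq C\tau(qT)^{-n}.$$

For each integer $q\geq1$ there are at most $Cq^{n-2}$ such $a'$. The off-diagonal entries of a row therefore total at most $C\tau T^{-n}$ in absolute value. This proves (6) for large $T$.

If $r\geq1$, let $\Psi$ vanish on the negative axis and satisfy $\Psi''=|\rho''|$. For $k\in2\pi\{1,2,\dots\}^r$ with $|k|\leq\tau^{-1/2}$ define

$$L_{atk}=\frac1C\Big[\tau\Psi(s_{at})+\tau\rho_{at}\cos(k\cdot\lambda)-\tfrac12\|\rho\|_\infty|\lambda|^2\Big].$$

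These functions are convex in $x$ because $\Psi''\geq|\rho''|$, and concave in $\lambda$ because $\tau|k|^2\leq1$. They satisfy (5) if $C$ is large. Number them $L_1,\dots,L_S$.

If $\sum\chi_i=0$, the quadratic terms cancel in $\sum\chi_iL_i$. On $[0,1]^r$ the cosines are orthogonal to each other and to the constants. Hence (6) gives

$$\max_Z\Big|\sum\chi_iL_i\Big|^2\geq\frac{\tau^3}C\sum\chi_i^2.\tag{7}$$

If $r=0$, take instead $L_{at}=\tau\Psi_0(s_{at})/C$. Differencing $n+2$ times in $x^1$ with step $\tau/(n+3)$ turns this into $\tau\rho_{at}/C$, so (7) again follows from (6).

In both cases $S$ has order $\tau^{-n-r/2}=\tau^{-\kappa/2}$. Choose $\tau$ of order $N^{-2/\kappa}$ so that $2N\leq S\leq CN$, and let $\psi$ be uniform on the $S$ functions. At least $S/2$ components of $\chi=\psi-\psi'$ equal $1/S$. By (7), $\varepsilon(\psi')\geq\tau^{3/2}S^{-1/2}/C$, as required. ∎

**THEOREM 2.** For every problem satisfying the assumptions of Section 2 and every $N\geq2$, there is a distribution $\psi'$ on at most $N$ points of $Y$ with

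$$\varepsilon(\psi')\leq N^{-\beta}\exp\big(C\sqrt{\log N}\big).$$

The proof rests on three lemmas. The first bounds interpolation errors by the second derivatives, at one point, of an auxiliary function. The second finds lattice directions in which these bounds are small. The third deduces that the values of the Lagrangian lie close to a space of small dimension.

Fix an integer $\ell\geq1$ and put

$$K=2^\ell,\qquad\delta=K^{-\ell},\qquad\Omega=[-1,2]^d.$$

Consider convex combinations $x=s_1x_1+s_2x_2$ and $\lambda=t_1\lambda_1+t_2\lambda_2$, where the four points $(x_\mu,\lambda_\nu)$ lie in $\Omega$, and where $e=x_2-x_1$ and $f=\lambda_2-\lambda_1$ have length at most 1. Define

$$\alpha=\sum_\mu s_\mu L(x_\mu,\lambda)-L(x,\lambda),\tag{8}$$

$$m=L(x,\lambda)-\sum_\mu s_\mu L(x_\mu,\lambda)-\sum_\nu t_\nu L(x,\lambda_\nu)+\sum_{\mu,\nu}s_\mu t_\nu L(x_\mu,\lambda_\nu).\tag{9}$$

**LEMMA 1.** For each admissible $L$ there are continuous symmetric matrix functions $A\geq I$ and $B\geq I$, and a function $H$, all defined on $\mathbb R^d$, with the following properties.

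(i) $H_{xx}\geq A$ and $-H_{\lambda\lambda}\geq B$ as distributions, and $H$ has Lipschitz constant at most $C\ell^2$ on $[-2,3]^d$.

(ii) For all combinations as above, with $A$ and $B$ evaluated at $(x,\lambda)$,

$$\alpha^2\leq\delta^2+C|e|A[e],\qquad m^2\leq\delta^2+CA[e]B[f].\tag{10}$$

PROOF. We smooth by a logarithmic Laplace transform, as is done for convex bodies in [10]. For $\theta>0$ put

$$L^*(\xi,\lambda)=\max_{x'\in[-1,2]^n}[\xi\cdot x'-L(x',\lambda)],$$

$$H^\theta(x,\lambda)=\theta\log\int_{|\xi|\leq1}\exp\frac{\xi\cdot x-L^*(\xi,\lambda)}\theta\,d\xi .$$

The function $H^\theta$ satisfies (5) and is convex in $x$, and $H^\theta_{xx}$ is continuous. It is also concave in $\lambda$, since $L^*$ is jointly convex and marginals of log-concave functions are log-concave (Prékopa [11]). Exchanging the variables and changing signs gives a second admissible function $\tilde H^\theta$, with $\tilde H^\theta_{\lambda\lambda}$ continuous. With sums over $\theta=1,\frac12,\frac14,\dots,\delta$, let

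$$H=\tfrac12(|x|^2-|\lambda|^2)+\sum(H^\theta+\tilde H^\theta),\qquad A=I+\sum H^\theta_{xx},\qquad B=I-\sum\tilde H^\theta_{\lambda\lambda}.$$

There are $\ell^2+1$ values of $\theta$, so (i) holds.

For a convex 1-Lipschitz function $G$ on $\mathbb R^n$, define the *defect* at $x$ of a vector $\xi$ in the unit ball by

$$D(\xi)=\max_{x'\in[-1,2]^n}[G(x)+\xi\cdot(x'-x)-G(x')].$$

It is convex and non-negative. Defects for concave functions of $\lambda$ are defined with the opposite sign. We need two facts, each of which has a concave counterpart.

(a) *If $\xi_0$ and $\xi_1$ have defects at most $2\theta$ for $G=L(\cdot,\lambda)$, where $\theta$ is one of the above values, then $((\xi_1-\xi_0)\cdot e)^2\leq C\theta A[e]$.*

Let $\pi$ be the probability density on the unit ball proportional to $\exp(-D/\theta)$, and let $\bar\xi$ be its mean. Its covariance matrix is $\theta H^\theta_{xx}$. Since $D((\xi+\xi_1)/2)\leq D(\xi)+\theta$, we have $\pi((\xi+\xi_1)/2)\geq\pi(\xi)/3$. A change of variable and Jensen's inequality give

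$$\theta H^\theta_{xx}[e]\geq\frac{2^{-n}}3\int\Big(\Big(\frac{\xi+\xi_1}2-\bar\xi\Big)\cdot e\Big)^2\pi(\xi)\,d\xi\geq\frac{2^{-n}}{12}\big((\xi_1-\bar\xi)\cdot e\big)^2 .$$

The same holds for $\xi_0$, and (a) follows.

(b) *If $0<J\leq\sum s_\mu G(x_\mu)-G(x)$, there are $\xi_0$ and $\xi_1$ with defects at most $J$ and $|(\xi_1-\xi_0)\cdot e|\geq J$.*

Let $\xi_0$ be a subgradient at $x$. For some $\mu$ we have $G(x_\mu)-G(x)-\xi_0\cdot(x_\mu-x)\geq J$. Let $\xi$ be a subgradient at $x_\mu$, and put $J'=(\xi-\xi_0)\cdot(x_\mu-x)$. Then $J'\geq J$, and

$$D(\xi)\leq G(x)+\xi\cdot(x_\mu-x)-G(x_\mu)\leq J'.$$

Thus $\xi_1=\xi_0+(J/J')(\xi-\xi_0)$ has defect at most $J$, and $(\xi_1-\xi_0)\cdot(x_\mu-x)=J$. As $x_\mu-x\in[-1,1]e$, this proves (b).

Now $\alpha\leq|e|\leq1$. If $\alpha>\delta$, choose $\theta$ with $\alpha\leq\theta<2\alpha$. Facts (a) and (b), with $J=\alpha$, give

$$\alpha\leq CA[e].\tag{11}$$

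The first inequality of (10) follows.

For the second, exchanging the variables and the sign changes $m$ to $-m$, so we may suppose that $m<-\delta$. The concave function $\bar L=\sum s_\mu L(x_\mu,\cdot)$ is everywhere at least $L(x,\cdot)$, and exceeds it by $\alpha$ at $\lambda$. From (9) and the concavity of $L(x,\cdot)$ we therefore have

$$|m|\leq\alpha,\qquad|m|\leq\bar L(\lambda)-\sum t_\nu\bar L(\lambda_\nu).$$

By (b) there are $\eta_0$ and $\eta_1$, with defects at most $|m|$ for $\bar L$, such that $|(\eta_1-\eta_0)\cdot f|\geq|m|$. Their defects for $L(x,\cdot)$ are at most $|m|+\alpha\leq2\theta$. So (a) gives $m^2\leq C\alpha B[f]$, and (11) completes the proof. ∎

The next lemma combines Minkowski's lattice point theorem with the operator scaling of Gurvits [12].

**LEMMA 2.** For finitely many pairs of vectors $a_j,a_j'\in\mathbb R^n$, put

$$Q(e,f)=\sum_j(a_j\cdot e)^2(a_j'\cdot f)^2,\qquad\Delta=\sum_{j_1,\dots,j_n}\det(a_{j_1},\dots,a_{j_n})^2\det(a'_{j_1},\dots,a'_{j_n})^2 .$$

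If $\Gamma$ and $\Gamma'$ are lattices in $\mathbb R^n$ with determinants $V$ and $V'$, then

$$\inf\{Q(e,f):\ 0\neq e\in\Gamma,\ 0\neq f\in\Gamma'\}\leq C(\Delta V^2V'^2)^{1/n}.$$

PROOF. Put $M=\sum a_ja_j^T\otimes a_j'a_j'^T$. Matrices of this form make up a closed cone, on which the trace has compact sublevel sets. The squared determinant of $n$ vectors is multilinear in the matrices $aa^T$. Hence $\Delta$ is a homogeneous polynomial of degree $n$ in $M$. It is unchanged when $a_j,a_j'$ are replaced by $Pa_j,P'a_j'$, where $\det P=\det P'=1$.

Let $M_0$ have least trace in the closure of the orbit of $M$ under these substitutions. We claim that

$$(\operatorname{tr}M_0)^n\leq C\Delta.\tag{12}$$

We may suppose $M_0\neq0$. Represent $M_0/\operatorname{tr}M_0$ by pairs $w_j,w_j'$. Its trace is stationary with respect to $P$ and $P'$, which means that

$$\sum|w_j'|^2w_jw_j^T=\sum|w_j|^2w_j'w_j'^T=I/n.\tag{13}$$

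The members of the cone satisfying (13) form a compact set, so it suffices to show that $\Delta$ does not vanish on this set.

If it vanished, no $n$ indices would give a basis among both the $w_j$ and the $w_j'$. By the matroid intersection theorem [13], there would then be subspaces $E,E'$ with $\dim E+\dim E'<n$ such that, for every $j$, either $w_j\in E$ or $w_j'\in E'$. But (13) would give

$$1=\sum|w_j|^2|w_j'|^2\leq(\dim E+\dim E')/n<1 .$$

This proves (12).

For any $P,P'$ of determinant 1, Minkowski's theorem gives non-zero $e\in\Gamma$ and $f\in\Gamma'$ with $|P^{-T}e|\leq\sqrt n\,V^{1/n}$ and $|P'^{-T}f|\leq\sqrt n\,V'^{1/n}$. Then

$$Q(e,f)\leq n^2(VV')^{2/n}\sum|Pa_j|^2|P'a_j'|^2 .$$

The infimum of the last sum is $\operatorname{tr}M_0$, and (12) finishes the proof. ∎

**LEMMA 3.** Let $L_1,\dots,L_S$ be admissible functions with positive probabilities $p_1,\dots,p_S$. Give $\mathbb R^S$ the norm $\|w\|^2=\sum p_iw_i^2$, and put $\Phi(z)=(L_1(z),\dots,L_S(z))$. If $K\geq d\ell+2$, there is a subspace $E$ with

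$$\dim E\leq C^\ell\delta^{-\kappa/3},\qquad\max_{z\in Z}\operatorname{dist}(\Phi(z),E)\leq C^\ell\delta .$$

PROOF. *An integral bound.* Take $A_i,B_i,H_i$ from Lemma 1, let $\bar A=\sum p_iA_i$, and put

$$W(z)=\sum_{i_1,\dots,i_r}p_{i_1}\cdots p_{i_r}\det(\bar A+A_{i_1}+\dots+A_{i_r})\det(B_{i_1}+\dots+B_{i_r}).$$

For $r=0$ this means $\det\bar A$. We first show that

$$\int_\Omega W\,dz\leq C\ell^{2d}.\tag{14}$$

Let $G$ be a mollification of $\sum p_iH_i+H_{i_1}+\dots+H_{i_r}$. We use the change of variables for monotone maps (compare [14]). The derivative of $z\mapsto(G_x,-G_\lambda)$ has positive definite symmetric part, so this map is injective. It takes $\Omega$ into a ball of radius $C\ell^2$. Its Jacobian is

$$\det G_{xx}\,\det(-G_{\lambda\lambda}+G_{\lambda x}G_{xx}^{-1}G_{x\lambda})\geq\det G_{xx}\,\det(-G_{\lambda\lambda}).$$

The right side therefore has integral at most $C\ell^{2d}$ over $\Omega$. Apply Lemma 1(i), let the radius of mollification tend to zero, and average over $i_1,\dots,i_r$. This gives (14).

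*Choice of the subspace.* For $k\in\{0,\dots,\ell\}^d$ let

$$\Gamma_k=\prod_{j=1}^d\delta K^{k^j}\mathbb Z=\Gamma_k'\times\Gamma_k''\subset\mathbb R^n\times\mathbb R^r,$$

and let $V_k$ be its determinant. We adjoin $n-r$ artificial coordinates $f'$ to $f$, and define

$$Q_z(e;f,f')=\sum_ip_iA_i(z)[e]\,B_i(z)[f]+\delta^{2/3}\bar A(z)[e]\,|f'|^2 .$$

Call $z\in\Omega$ *$k$-reducible* if

$$Q_z(e;f,f')\leq\delta^2K^{-4}\tag{15}$$

for some non-zero $e\in\Gamma_k'$ and some non-zero $(f,f')\in\Gamma_k''\times\mathbb Z^{n-r}$.

Write each $A_i$, each $B_i$, the matrix $\bar A$ and the identity of order $n-r$ as a sum of at most $n$ matrices $aa^T$. Then $Q_z$ has the form of Lemma 2. A non-zero term of $\Delta$ must use exactly $r$ pairs from the first part of $Q_z$ and $n-r$ from the second. Since $\det(a_1,\dots,a_n)^2=\det\sum a_ja_j^T$, and the determinant is monotone on positive semidefinite matrices, it follows that $\Delta\leq C\delta^{2(n-r)/3}W(z)$.

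If $z$ is not $k$-reducible, Lemma 2 now gives

$$\delta^2K^{-4}\leq C\big(\delta^{2(n-r)/3}W(z)V_k^2\big)^{1/n},$$

that is,

$$1/V_k\leq CK^{2n}\delta^{-\kappa/3}\sqrt{W(z)}.\tag{16}$$

Choose $\zeta$ uniformly in $[0,1]^d$. Each $\Gamma_k$ contains $\mathbb Z^d$, so the expected number of points of $\zeta+\Gamma_k$ in a measurable set is its volume divided by $V_k$. By (16), (14) and Schwarz's inequality, the expected number of points of $(\zeta+\Gamma_k)\cap\Omega$ which are not $k$-reducible is at most $CK^{2n}\ell^d\delta^{-\kappa/3}$.

There are $(\ell+1)^d$ values of $k$. We can thus fix $\zeta$ so that there are at most $C^\ell\delta^{-\kappa/3}$ such points altogether. Let $E$ be the span of their vectors $\Phi(z)$.

*Elimination of the other points.* For $0\leq t\leq d\ell$, let $Z_t\subset\Omega$ consist of the points within $(t+1)/K$ of $Z$ in the maximum norm. Let $\varepsilon_t$ be the greatest distance from $\Phi(z)$ to $E$, over $z\in Z_t\cap(\zeta+\Gamma_k)$ and all $k$ with $\sum k^j=t$. We shall prove that

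$$\varepsilon_{d\ell}=0,\qquad\varepsilon_t\leq3\varepsilon_{t+1}+C\delta.\tag{17}$$

Only $k$-reducible points $z=(x,\lambda)$ need be considered. Take $e,f,f'$ as in (15). If $f'\neq0$, then $|f'|\geq1$, and

$$\bar A[Ke]\leq\delta^{4/3}K^{-2},\qquad|Ke|\leq\delta^{2/3}/K.\tag{18}$$

If $f'=0$, then $f\neq0$ and $|e||f|\leq\delta K^{-2}$. Since $|e|$ and $|f|$ are at least $\delta$, we have in this case

$$\sum p_iA_i[Ke]B_i[Kf]\leq\delta^2,\qquad|Ke|\leq1/K,\qquad|Kf|\leq1/K.\tag{19}$$

After halving $e$ as often as the lattice permits, we may suppose that some component $e^j$ is an odd multiple of $\delta K^{k^j}$. As $|e|<1$, we have $k^j<\ell$. In particular no point is reducible when $t=d\ell$.

An odd number is invertible modulo $K$. So there is an integer $q$, with $0\leq q<K$, such that both

$$x_1=x-qe\qquad\text{and}\qquad x_2=x+(K-q)e$$

have $j$th component in $\zeta^j+\delta K^{k^j+1}\mathbb Z$. The point $x$ is a convex combination of $x_1$ and $x_2$, and both points $(x_\mu,\lambda)$ are among those defining $\varepsilon_{t+1}$.

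In case (18), formulae (8) and (10) show that $\Phi(z)$ is within $C\delta$ of $\sum s_\mu\Phi(x_\mu,\lambda)$.

In case (19), construct $\lambda_1$ and $\lambda_2$ from $f$ in the same way. By (9) and (10), $\Phi(z)$ is within $C\delta$ of

$$\sum s_\mu\Phi(x_\mu,\lambda)+\sum t_\nu\Phi(x,\lambda_\nu)-\sum s_\mu t_\nu\Phi(x_\mu,\lambda_\nu).$$

All eight points are among those defining $\varepsilon_{t+1}$, and the absolute values of the coefficients total 3. This proves (17).

It follows that $\varepsilon_0\leq C3^{d\ell}\delta$. Every point of $Z$ is within $\delta$, in the maximum norm, of $Z_0\cap(\zeta+\Gamma_0)$, so (5) completes the proof. ∎

PROOF OF THEOREM 2. We use the partial colouring theorem of Lovett and Meka [15, Theorem 4], with its tolerance sent to zero by compactness:

*Let $w_j\in\mathbb R^q$ and $\gamma_j\geq0$ be finitely many vectors and numbers with $\sum\exp(-\gamma_j^2/16)\leq q/16$. Then there is $\chi\in[-1,1]^q$, with at least $q/2$ components equal to $\pm1$, such that $|\chi\cdot w_j|\leq\gamma_j|w_j|$ for all $j$.*

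Consider first a distribution on $S$ points, where $S$ exceeds a suitable constant. In Lemma 3 take the largest $\ell$ for which the bound on $\dim E$ is at most $S/64-1$. Then $\ell\leq C\sqrt{\log S}$, and maximality gives $\delta\leq C^\ell S^{-3/\kappa}$. Thus for each $z\in Z$, $\Phi(z)$ is the sum of a vector in $E$ and a remainder $R(z)$ with

$$\|R(z)\|\leq S^{-3/\kappa}\exp\big(C\sqrt{\log S}\big).$$

At least $S/2$ indices have $p_i\leq2/S$. Apply the partial colouring theorem on these indices to the following vectors:

- $(p_i)$, and $(p_iw_i)$ for $w$ in a basis of $E$, with $\gamma=0$;
- $(p_iR_i(z))$ for the $(S^3+1)^d$ points $z$ of the grid of mesh $S^{-3}$ in $Z$, with $\gamma=C\sqrt{\log S}$.

For large $C$ each group contributes at most $S/64$ to $\sum\exp(-\gamma^2/16)$, so the hypothesis holds. The vectors of the second group have Euclidean length at most $\sqrt{2/S}\,\|R(z)\|$.

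Put $\chi_i=0$ at the other indices. After a change of sign if necessary, at least $S/8$ components of $\chi$ equal $-1$. The numbers $p_i(1+\chi_i)$ are therefore probabilities on at most $7S/8$ points.

The resulting change in the mean Lagrangian is $\sum\chi_ip_iL_i(z)=\sum\chi_ip_iR_i(z)$. At grid points its absolute value is at most

$$S^{-\beta}\exp\big(C\sqrt{\log S}\big).\tag{20}$$

By (5), passing to the rest of $Z$ adds at most $CS^{-3}$. Since $\beta\leq2$, the bound (20) holds throughout $Z$.

Now let $\psi$ be arbitrary. The law of large numbers on a finite grid, together with (5), gives a finitely supported distribution with error at most $N^{-\beta}$. If $N$ is large, repeat the above reduction until at most $N$ points remain. At support size $S=Nt$, with $t\geq1$, the quantity (20) is at most

$$Ct^{-1/4}N^{-\beta}\exp\big(C\sqrt{\log N}\big).$$

Each value of $t$ is at most $7/8$ of the one before, so the errors sum to the stated bound.

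For bounded $N\geq2$, choose two scenarios and their probabilities to reproduce $F$ at one point. By (5) the error is at most $C$, which suffices. ∎

## 4. Duality

It remains to translate these results into statements about the program. Duality shows that nothing is lost in doing so, and it supplies upper and lower bounds from any solution of the deterministic problem. Write

$$\mathcal L(x,\lambda)=c\cdot x+b\cdot\lambda+F(x,\lambda),$$

and let $\mathcal L'$ and $v'$ refer to a finitely supported distribution $\psi'$. Minima in $x$ and maxima in $\lambda$ are taken over the unit cubes.

**THEOREM 3.** Under the assumptions of Section 2, the infimum of (1) for fixed $x$ is $\max_\lambda\mathcal L(x,\lambda)$, and

$$\sup_{c,b}|v(c,b)-v'(c,b)|=\varepsilon(\psi').\tag{21}$$

If $(x_0,\lambda_0)$ is a saddle point of $\mathcal L'$, then

$$v'-\varepsilon(\psi')\leq\min_x\mathcal L(x,\lambda_0)\leq v\leq\max_\lambda\mathcal L(x_0,\lambda)\leq v'+\varepsilon(\psi').\tag{22}$$

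PROOF. For fixed $x$ and $u(\cdot)$, minimising over $\sigma$ turns (1) into

$$\max_\lambda\Big[c\cdot x+b\cdot\lambda+\int(\phi-\lambda\cdot g)\,d\psi\Big].$$

The bracket is convex in $u(\cdot)$, on the convex set defined by (3), and affine in $\lambda$, on a compact cube. By the minimax theorem, the infimum over $u(\cdot)$ may be exchanged with the maximum. A measurable choice of minimisers in (4) then gives the first assertion. Hence

$$v=\min_x\max_\lambda\mathcal L=\max_\lambda\min_x\mathcal L,$$

and likewise for $v'$. Since $|\mathcal L-\mathcal L'|\leq\varepsilon(\psi')$, this gives (22) and shows that the left side of (21) is at most the right.

For the reverse inequality, conjugate first in $x$ and then in $\lambda$. The functions concerned are continuous, and respectively convex and concave, so

$$F(x,\lambda)=\inf_b\sup_c\,[v(c,b)-c\cdot x-b\cdot\lambda]\qquad\text{on }Z.$$

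The same formula relates $F'$ to $v'$, and (21) follows. ∎

In particular, an optimal first-stage activity of the deterministic problem is within $2\varepsilon(\psi')$ of optimal in the stochastic one.

Let $N(\varepsilon)$ be the least number of scenarios which suffices, for every problem of Section 2 with given $n$ and $r$, to reproduce $v(c,b)$ within $\varepsilon$ for all $c$ and $b$. Theorems 1, 2 and 3 together give, for $0<\varepsilon\leq1/2$,

$$\frac1C\,\varepsilon^{-2\kappa/(\kappa+6)}\leq N(\varepsilon)\leq\varepsilon^{-2\kappa/(\kappa+6)}\exp\big(C\sqrt{\log(1/\varepsilon)}\big).$$

The exponent is thus determined for all $n$ and $r$. We have not decided whether the subpolynomial factor can be removed.

## References

[1] Hanson, M. A., Stochastic Non-Linear Programming, J. Austral. Math. Soc. 4 (1964) 347–353.

[2] Shapiro, A., Dentcheva, D. and Ruszczyński, A., Lectures on Stochastic Programming, SIAM 2009.

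[3] Dupačová, J., Gröwe-Kuska, N. and Römisch, W., Scenario Reduction in Stochastic Programming, Math. Program. 95 (2003) 493–511.

[4] Henrion, R. and Römisch, W., Problem-Based Optimal Scenario Generation and Reduction in Stochastic Programming, Math. Program. 191 (2022) 183–205.

[5] Bourgain, J., Lindenstrauss, J. and Milman, V., Approximation of Zonoids by Zonotopes, Acta Math. 162 (1989) 73–141.

[6] Matoušek, J., Improved Upper Bounds for Approximation by Zonotopes, Acta Math. 177 (1996) 55–73.

[7] Siegel, J. W., Optimal Approximation of Zonoids and Uniform Approximation by Shallow Neural Networks, arXiv:2307.15285.

[8] Reis, V. and Rothvoss, T., Linear-Size $\ell_1$ Sparsifiers, arXiv:2606.28147.

[9] Smolyak, S. A., Quadrature and Interpolation Formulas for Tensor Products of Certain Classes of Functions, Dokl. Akad. Nauk SSSR 148 (1963) 1042–1045.

[10] Bubeck, S. and Eldan, R., The Entropic Barrier: A Simple and Optimal Universal Self-Concordant Barrier, Proc. 28th Conference on Learning Theory, 2015.

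[11] Prékopa, A., On Logarithmic Concave Measures and Functions, Acta Sci. Math. (Szeged) 34 (1973) 335–343.

[12] Gurvits, L., Classical Complexity and Quantum Entanglement, J. Comput. System Sci. 69 (2004) 448–484.

[13] Edmonds, J., Submodular Functions, Matroids, and Certain Polyhedra, in Combinatorial Structures and Their Applications, Gordon and Breach 1970, 69–87.

[14] Alberti, G. and Ambrosio, L., A Geometrical Approach to Monotone Functions in $\mathbb R^n$, Math. Z. 230 (1999) 259–316.

[15] Lovett, S. and Meka, R., Constructive Discrepancy Minimization by Walking on the Edges, SIAM J. Comput. 44 (2015) 1573–1582; theorem numbered as in arXiv:1203.5747.
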